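# A Direct Proof that Mean Payoff Optimization for Periodic Service is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A service agent travels forever among finitely many nodes, and each visit earns a payoff determined by how long the node has been left alone. Klaška, Kučera, Musil and Řehák proved that, for every fixed $\kappa>0$, it is PSPACE-hard to tell whether the best long-run average payoff equals $1$ or is at most $1-\kappa$, even for *simple* service specifications. Their proof rests on an intricate hardness theorem of Ho and Ouaknine for cyclic routing. We give a short, self-contained proof that starts from Turing machines. Its only gadget is a directed cycle that remembers where it was entered. The traversal times in our instances are asymmetric, as the model allows.

## 1 Introduction

The *infinite horizon recurrent routing problem (IHRRP)* [Klaška et al., 2023] models the periodic maintenance of machines placed at different locations. An instance specifies the traversal times between nodes and a payoff function $P_v$ for every node $v$. An agent who returns to $v$ after $t$ time units earns $P_v(t)$, and aims to maximize the long-run payoff per time unit.

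The main complexity result about IHRRP [Klaška et al., 2023, Theorem 2] says that the optimum is PSPACE-hard to approximate within any fixed additive error. This holds even if waiting is forbidden and each node pays at a constant rate until its deadline.

**Motivation.** The known proof has three stages. Polynomial-space computations are reduced to periodic satisfiability [Orlin, 1981], this problem is reduced to routing with hard deadlines [Ho and Ouaknine, 2015], and the deadlines are then replaced with penalties. Most of the difficulty lies in the second stage. It combines variable gadgets, clause boxes, separator boxes and consistency gadgets, and its soundness is established through eleven propositions (4–14 in the arXiv version). Much of that work excludes routes that jump between gadgets or visit them in an unintended order.

**Our contribution.** We prove the same theorem without invoking any earlier hardness result.

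1. We encode a computation as a tiling of a strip, by a standard argument that we include (Proposition 1).
2. We encode tilings as schedules that meet deadlines (Proposition 2). This is the new step, and it replaces the construction of Ho and Ouaknine. The graph consists of a depot and identical directed cycles, called *rings*. The order of the rings and the tiling rules are built into the arcs, so there are no clause gadgets. Soundness follows from three short timing arguments.
3. We replace deadlines with penalties, following Klaška et al. Our second step already bounds the time for which lateness can be avoided, so their pigeonhole argument is not needed.

**Example.** Consider a ring $0\to1\to2\to0$ with unit traversal times, in which each node must be revisited within $20$ time units. Suppose that the agent visits $1,2,0$ at times $0,1,2$ and is then kept busy elsewhere until time $20$. If it re-enters at node $1$, all three deadlines are met exactly. If it re-enters at $0$ or $2$, it reaches node $1$ at time $21$ or $22$, which is late. Hence, the ring stores the symbol $1$.

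We use one such ring for each column of the strip. In every round, the agent goes around this ring twice, first to read the stored tile and then to write a new one. A detour through a second ring separates the two laps.

### 1.1 Related Work

The closest work is [Ho and Ouaknine, 2015], with journal version [Drucker et al., 2019]. We take three ideas from it: slow moves separate successive rounds, still slower moves act as missing edges, and nodes visited twice per round carry information through tight deadlines. Their theorem holds for symmetric, metric traversal times. The IHRRP theorem does not require this restriction, and we do not reprove the metric case.

A directed cycle whose exit arcs are shifted by one position appears in the reduction from the generalized to the asymmetric traveling salesman problem [Noon and Bean, 1993]. We use that device as a memory. Encodings of computations by tilings are surveyed in [van Emde Boas, 1997]. Restarting a clocked computation is a folklore way of handling periodic problems with no initial state, such as those of [Orlin, 1981]. The exponentially steep penalty and the idea of cutting a schedule at late visits come from [Klaška et al., 2023]. Their other theorem, on optimal periodic schedules, is neither used nor reproved here.

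Recently, Fotakis et al. [2026] proved that pinwheel scheduling, where all traversal times equal $1$, is PSPACE-complete. Their deadlines are exponentially large. An IHRRP instance lists all payoffs up to each deadline, so their result does not yield the theorem considered here.

## 2 Mathematical Model

We recall the part of the model of [Klaška et al., 2023] that the theorem concerns.

### 2.1 Service Specification

A *simple service specification* consists of a finite set $S$ of nodes, traversal times $\mathit{time}\colon S\times S\to\mathbb N_+$, and payoff functions of the form

$$
P_v(t)=\begin{cases} t/|S| & \text{if } t<k_v,\\ (t-k_v)\cdot c_v & \text{if } t\ge k_v,\end{cases}
$$

where $k_v\in\mathbb N_+$ and $c_v\le 0$. Waiting is not allowed. Numbers are written in binary, but the values $P_v(1),\dots,P_v(k_v)$ are listed explicitly. A reduction must therefore keep $k_v$ polynomial. A set $C\subseteq S$ of nodes is declared *compulsory*, and $c_v=0$ outside $C$.

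### 2.2 Schedules, Mean Payoff

A *schedule* $\alpha$ is an infinite sequence of nodes $v_1,v_2,\dots$, started at time $0$. Its $i$-th move takes time $\tau_i=\mathit{time}(v_i,v_{i+1})$. Let $t_i$ be the time elapsed, on reaching $v_i$, since the last visit to that node, or since time $0$ if there was none. Put

$$
\mathrm{MP}(\alpha)=\liminf_{j\to\infty}\frac{\sum_{i=1}^{j}P_{v_i}(t_i)}{\sum_{i=1}^{j}\tau_i}.
$$

The number $\mathrm{MP}^C(\alpha)$ is obtained by adding $c_v$ to $\mathrm{MP}(\alpha)$ for every $v\in C$ visited only finitely often. The *value* is $\mathrm{Val}^C=\sup_\alpha \mathrm{MP}^C(\alpha)$.

We call a schedule *recurrent* if it visits every node infinitely often. A *gap* of $v$ is the time interval between two successive visits to $v$, or between time $0$ and the first visit. A gap of length $t$ pays $P_v(t)\le t/|S|$ when it ends. The gaps of one node do not overlap, so $\mathrm{MP}(\alpha)\le1$ for every $\alpha$, and $\mathrm{Val}^C\le 1$.

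## 3 Hardness of the Value

The value is *$\kappa$-separated* if it is equal to $1$ or is at most $1-\kappa$.

**Theorem 1** ([Klaška et al., 2023, Theorem 2]). *For every fixed $\kappa>0$, deciding whether $\mathrm{Val}^C=1$ is PSPACE-hard on simple service specifications with $\kappa$-separated value.*

Taking $\kappa>2\varepsilon$ shows that approximating the value within any fixed additive error $\varepsilon$ is PSPACE-hard. The next section describes the reduction, and Appendix A contains all proofs.

## 4 The Reduction

### 4.1 Tilings

A *tiling system* consists of a width $n\ge 1$ written in unary, an explicitly listed set of tiles that we identify with $\mathbb Z_q$, sets $I,F\subseteq\mathbb Z_q$, and relations $H,V\subseteq \mathbb Z_q^2$. A *tiling of height* $h\in\mathbb N_+\cup\{\infty\}$ is an array $T(s,i)$ of tiles with $h$ rows and $n$ columns, both numbered from $1$, such that

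$$
T(s,1)\in I,\quad T(s,n)\in F,\quad \big(T(s,i),T(s,i{+}1)\big)\in H,\quad \big(T(s,i),T(s{+}1,i)\big)\in V
$$

whenever these entries exist. The first row is not prescribed.

**Proposition 1.** *Let $X$ be a language in PSPACE. Given a word $w$, one can compute in polynomial time a tiling system and a number $h\in\mathbb N_+$, written in binary, such that there is an infinite tiling if $w\in X$, and no tiling of height $h$ if $w\notin X$.*

### 4.2 Rings and Deadlines

Fix a tiling system and put

$$
m=3nq+1,\qquad W=(n+2)\,m,\qquad L=W+(n+1)\,m .
$$

**Nodes and arcs.** There is a depot $o$, and there are $2n$ rings $A_1,B_1,\dots,A_n,B_n$. A ring $Y$ has nodes $Y[a]$ and arcs $Y[a]\to Y[a+1]$ for $a\in\mathbb Z_q$. These arcs take time $1$. The remaining arcs are as follows.

| Arc | Present if | Time |
|---|---|---|
| $o\to A_1[a]$ (a *departure*) | $a\in I$ | $1+W$ |
| $A_i[a-1]\to B_i[a]$ (a *detour*) | always | $1+m$ |
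| $B_i[a-1]\to A_i[b]$ | $(a,b)\in V$ | $1$ |
| $A_i[a-1]\to A_{i+1}[b]$, for $i<n$ | $(a,b)\in H$ | $1$ |
| $A_n[a-1]\to o$ | $a\in F$ | $1$ |

Every move that is not an arc takes time $2W$.

**Deadlines.** Put

$$
\delta(o)=L,\qquad \delta(A_i[a])=L-m-2q,\qquad \delta(B_i[a])=L+q .
$$

All deadlines are smaller than $2W=L+m$. A gap of $v$ of length $g>\delta(v)$ is *late*, and $g-\delta(v)$ is its *lateness*.

**Rounds.** A *round* is the part of a schedule between two successive visits to $o$. A *pass* is a maximal block of consecutive visits within one ring. A pass $Y[a],Y[a+1],\dots,Y[a-1]$ with exactly $q$ visits is a *lap with label $a$*. A round is *regular* if it uses only arcs and its passes are laps through the rings

$$
A_1,B_1,A_1,\quad A_2,B_2,A_2,\quad\dots,\quad A_n,B_n,A_n, \tag{1}
$$

in this order. Such a round has $m$ moves and lasts $m+W+nm=L$.

A regular round *reads* $x\in\mathbb Z_q^n$ and *writes* $x'\in\mathbb Z_q^n$ if its first and second laps of $A_i$ have labels $x_i$ and $x'_i$, for every $i$. Its lap of $B_i$ then has label $x_i$. By the table, such a round exists if and only if

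$$
x_1\in I,\qquad (x_i,x'_i)\in V\ \ (i\le n),\qquad (x'_i,x_{i+1})\in H\ \ (i<n),\qquad x'_n\in F. \tag{2}
$$

The starting times of the laps within a regular round do not depend on the labels, and the two laps of $A_i$ start $m+2q$ time units apart. This gives the situation of the introductory example:

> $(*)$ In two successive regular rounds, the second lap of $A_i$ in the earlier round and the first lap of $A_i$ in the later round start exactly $L-m-2q$ time units apart. This is the deadline of the nodes of $A_i$.

**Proposition 2.** *Let $h\in\mathbb N_+$ and $N=(h+n+3)L$.*

*(a) If there is an infinite tiling, then some recurrent schedule has no late gap.*

*(b) If there is no tiling of height $h$, then in every recurrent schedule, every interval $(t,t+N)$ with $t\ge0$ meets a late gap.*

### 4.3 Payoffs

Take the tiling system and the number $h$ from Proposition 1. The simple specification $\mathcal S$ has the nodes of Section 4.2, with all traversal times doubled. All nodes are compulsory, and

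$$
k_v=2\delta(v)+1,\qquad c_v=-K,\qquad\text{where } K=6N\lceil\kappa\rceil .
$$

**Remark 1.** A return after exactly $k_v$ time units pays $0$, however steep the penalty is. Doubling excludes such returns by parity. The reduction in [Klaška et al., 2023] puts $k_v=\delta(v)+1$ without rescaling, and needs the same small adjustment.

## 5 Conclusion

A directed cycle with tight deadlines stores a symbol, and the arcs between cycles can test any relation between two symbols. These two facts suffice to simulate polynomial space in IHRRP. The construction relies on directed moves, and we leave open whether an equally short argument works for symmetric traversal times.

## Appendix A: Proofs

### Proof of Proposition 1

Take a deterministic single-tape machine that decides $X$ in space $n$, polynomial in $|w|$. Assume that it erases its tape and returns its head to the first cell before accepting. Write configurations as words in $\Gamma^n$, for a fixed alphabet $\Gamma$, by attaching the state to the scanned cell. Let $y_{\rm in}$ be the initial configuration and $y_{\rm acc}$ the accepting one.

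One step of the machine is given by a map $f\colon\Gamma^n\to\Gamma^n$, where the $i$-th letter of $f(y)$ is a fixed function of $y_{i-1},y_i,y_{i+1}$, with endmarkers at positions $0$ and $n+1$. Halting configurations are left unchanged, and the function is arbitrary on triples that occur in no configuration. Thus $w\in X$ if and only if iterating $f$ leads from $y_{\rm in}$ to $y_{\rm acc}$.

Let $R=|\Gamma|^n$. For $y,y'\in\Gamma^n$ and clock values $z,z'\in\{0,\dots,R-1\}$, write $(y,z)\Rightarrow(y',z')$ in either of two cases:

- *step:* $y'=f(y)$ and $z'>z$;
- *restart:* $y=y_{\rm acc}$ and $y'=y_{\rm in}$.

If $w\in X$, the machine accepts in fewer than $R$ steps. Counting these steps from $0$ and restarting gives an infinite chain of arrows. Conversely, any $R$ consecutive arrows include a restart, because the clock cannot increase $R$ times in a row. So a chain of $h=2R$ arrows contains two restarts. The steps between two successive restarts lead from $y_{\rm in}$ to $y_{\rm acc}$, and hence $w\in X$.

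It remains to express chains as tilings. Write $z$ with $n$ digits in base $|\Gamma|$, so that $(y,z)$ is a word of length $n$ over a fixed alphabet. A nondeterministic automaton with $O(n)$ transitions can test $(y,z)\Rightarrow(y',z')$ by reading the two words in parallel. For a step, it remembers the last two letters of $y$, the last letter of $y'$, and the result of comparing the clock digits so far. The last letter of $y'$ is checked by the acceptance condition. For a restart, it counts positions and compares $y,y'$ with the two prescribed words.

Let the tiles be the transitions of this automaton. The set $I$ consists of those leaving an initial state, and $F$ of those entering an accepting state. Put $(a,b)\in H$ if $a$ ends in the state where $b$ starts. Put $(a,b)\in V$ if the second letter of the pair read by $a$ is the first letter of the pair read by $b$. A row of a tiling is then an accepting run on two words, and $V$ says that its second word is the first word of the next row. Hence, a tiling of a given finite or infinite height exists exactly when a chain with that many arrows exists. $\square$

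### Proof of Proposition 2

**(a)** Let $T$ be an infinite tiling, and put $x^r_i=T(r+i,i)$ for $r\ge0$. The tiles $x_i^{r+1}$ and $x_{i+1}^r$ are neighbors in row $r+i+1$, and $x_i^r,x_i^{r+1}$ are neighbors in column $i$. So $(x^r,x^{r+1})$ satisfies (2). Let round $r$ be the regular round that reads $x^r$ and writes $x^{r+1}$, and execute rounds $1,2,3,\dots$

The gaps of $o$ have length $L$, and those of nodes in $B_i$ are shorter than $L+q$. For a node in $A_i$, a gap inside a round is shorter than $m+3q$. This is below its deadline, since $L\ge5m>2m+5q$. A gap between two rounds joins laps with the same label, so by $(*)$ its length equals the deadline. Finally, the initial gap of a ring node is part of a gap that would arise by prepending round $0$. Thus no gap is late.

**(b)** Suppose that $(t,t+N)$ meets no late gap of a recurrent schedule. We construct a tiling of height $h$.

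The deadline of $o$ implies that $[t,t+N]$ contains $h+n+2$ successive rounds, each lasting at most $L$. Number them $0,\dots,h+n+1$. No gap that overlaps these rounds is late. In particular, the rounds use only arcs, because any other move lies within a gap of length at least $2W$.

*The passes of each round follow the order (1).* A node absent from a round would have a gap containing two moves out of $o$, namely the first moves of that round and of the next one. This gap would be longer than $2W$, and hence late. So every round visits all nodes, and in particular makes a detour to every $B_i$. With $n+1$ detours it would last more than $W+(n+1)m=L$. Hence it enters each $B_i$ exactly once, and the arcs force the order (1).

*Rounds $1,\dots,h+n$ are regular.* Fix one of them. Its single pass through $B_i$ visits all of $B_i$. Suppose that one of its two passes through $A_i$ misses a node $v\in A_i$. Then $v$ is not visited between the preceding and the following pass through $A_i$. By (1), this stretch contains a departure and $n$ detours, one to each $B_j$. It lasts more than $W+nm=L-m>\delta(v)$, a contradiction. So each of the $3n$ passes has at least $q$ visits. With exactly $q$ visits in each, the round already lasts $L$. Therefore every pass is a lap.

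*Each of rounds $2,\dots,h+n$ reads what the previous round wrote.* Let $a$ be the label of the second lap of $A_i$ in the previous round. The node $A_i[a]$ is visited at the start of that lap, and not again before the next lap of $A_i$. By $(*)$, the next lap starts exactly when the deadline of $A_i[a]$ expires. So it must start at $A_i[a]$.

Consequently, there are vectors $x^1,\dots,x^{h+n+1}$ such that $(x^r,x^{r+1})$ satisfies (2) for $1\le r\le h+n$. Put

$$
T(s,i)=x_i^{\,s+n+1-i}\qquad(1\le s\le h,\ 1\le i\le n).
$$

All superscripts here lie between $2$ and $h+n$. Vertical neighbors have the form $x_i^r,x_i^{r+1}$, and horizontal neighbors have the form $x_i^{r+1},x_{i+1}^r$. By (2), $T$ is a tiling of height $h$. $\square$

### Proof of Theorem 1

Let $X$ be in PSPACE, and construct $\mathcal S$ from a word $w$ as in Section 4. There are $2nq+1$ nodes, all traversal times and all $k_v$ are $O(n^2q)$, and $K$ has polynomially many bits. So the construction takes polynomial time.

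We keep measuring time in the units of Section 4.2, so that time $t$ means $2t$ in $\mathcal S$. A gap of length $g$ pays $2g/|S|$ if it is not late. A gap with lateness $\lambda\ge1$ pays $-K(2\lambda-1)\le-K\lambda$. At a visit at time $t$, the denominator in the definition of $\mathrm{MP}$ lies between $2t$ and $2t+4W$.

Suppose that $w\in X$, and take the schedule of Proposition 2(a). At any time $t$, the completed gaps of each node have total length at least $t-2W$. The payoff collected is therefore at least $2t-4W$. The schedule is recurrent, so $\mathrm{Val}^C=1$.

Now suppose that $w\notin X$, and let $\alpha$ be any schedule. If $\alpha$ is not recurrent, then $\mathrm{MP}^C(\alpha)\le1-K\le1-\kappa$. Otherwise, put $u_0=0$. Given $u_j$, use Proposition 2(b) to choose a late gap meeting $(u_j,u_j+N)$. Let $u_{j+1}$ be its right end and $\lambda_j\ge1$ its lateness. The integers $u_j$ strictly increase, so the chosen gaps are distinct. The gap starts before $u_j+N$ and its deadline is at most $N$, which gives

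$$
u_{j+1}-u_j\ \le\ 2N+\lambda_j\ \le\ 3N\lambda_j .
$$

Thus the gaps completed by time $u_j$ have total lateness at least $u_j/(3N)$. Those that are not late pay at most $2u_j$ altogether. The payoff collected up to and including the visit at time $u_j$ is therefore at most

$$
2u_j-\frac{K u_j}{3N}\ =\ 2u_j\,(1-\lceil\kappa\rceil).
$$

Letting $j\to\infty$, we obtain $\mathrm{MP}^C(\alpha)=\mathrm{MP}(\alpha)\le1-\kappa$.

Hence $\mathrm{Val}^C=1$ if $w\in X$, and $\mathrm{Val}^C\le1-\kappa$ otherwise. $\square$
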